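# Projected PLAS: Globally Convergent and Round-Optimal Refinement with Affine Symplectic Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parallel Local Affine Scan (PLAS) of Huang et al. computes a Hamiltonian rollout with diffusion feedback by repeated sweeps. Each sweep uses one parallel round of derivative evaluations. Their refinement theorem gives quadratic convergence in an unspecified neighborhood of the solution. We replace it with a global theorem and determine how many rounds the problem requires. For Hamiltonians with bounded, Lipschitz Hessian, PLAS converges from every anchor, with explicit constants that do not depend on the dimension or the mesh. PLAS can, however, destroy an accurate warm start. We introduce Projected PLAS, which preserves the warm start and still uses affine symplectic maps. In normalized units, with horizon $T$, gate damping rate $g<1$, warm-start error $R$, and tolerance $\varepsilon$, it needs

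$$
(1-g+o(1))\frac{T}{\ln(1/R)}+\log_2\frac{\ln(1/\varepsilon)}{\ln(1/R)}+O(1)
$$

sweeps as $R$ and the step size tend to zero. We prove a matching lower bound, including both leading constants. It holds for all randomized algorithms that make $R^{-o(m)}$ derivative queries of any order per round, with $m\ge2$ degrees of freedom. For cold starts and wider rounds, we determine the horizon term up to a constant factor.

## 1 Introduction

Parallel-in-time solvers replace a long chain of derivative evaluations by a few parallel rounds. HamiFormer (Huang et al., 2026) uses this idea inside a diffusion sampler. Its solver, PLAS, linearizes the symplectic-Euler equations at one anchor per physical edge. It then scans the resulting affine maps through a nonlinear residual and router, and the scan supplies the next anchors.

Theorem 2 of Huang et al. concerns the anchor update $\mathcal R$ and the clean trajectory $\mathcal C$ on $L$ edges. Under local regularity conditions, it gives

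$$
\|\mathcal R(a)-a^*\|+\|\mathcal C(a)-\mathcal C(a^*)\|\le C_L\|a-a^*\|^2 \tag{1}
$$

near the fixed point $a^*$, for some finite $C_L$. Neither the constant nor the neighborhood is quantified. Hamiltonian dynamics can amplify errors exponentially in the horizon $T$, so even a good warm start may lie outside the region where (1) implies progress.

We ask how many sweeps are needed from a warm start of any quality, and whether another algorithm could use fewer. Unmodified PLAS can need order $T$ sweeps from an exponentially accurate warm start, because its first sweep ruins the late anchors. **Projected PLAS** keeps each anchor within the known error radius $R$ of its initial value. The linearization error is then of order $R^2$ and needs time about $\ln(1/R)$ to grow back to $R$. Each sweep resolves that much additional time. Our lower bound shows that no algorithm can do better.

The paper makes three contributions.

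- We extend (1) to all anchors, with an explicit constant and sweep count (Theorem 1). Iterates may cross hard routing boundaries.
- We show that projection divides the horizon term by about $\ln(1/R)$, and we quantify the gain from several anchors per edge (Theorem 2). Unmodified PLAS cannot achieve this bound (Proposition 1).
- We prove a lower bound for arbitrary parallel algorithms (Theorem 3). Together with the upper bounds, it gives the optimal number of rounds (Corollary 4), which is our main result.

## 2 Related Work

**Parallel Newton methods.** PLAS descends from DEER (Lim et al., 2024). For explicit recurrences, these iterations terminate within $L$ sweeps (Bellen and Zennaro, 1989; Gonzalez et al., 2024). Gonzalez et al. (2025) prove a global linear rate whose prefactor may be exponential in the sequence length. They also give a quadratic basin, which is exponentially small for unstable dynamics. Nguyen and Cui (2026) and Tanoh and Linderman (2026) obtain horizon-independent rates under stability assumptions.

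Global convergence of waveform Newton iterations under Lipschitz hypotheses is classical (Saleh and White, 1990), as are exponentially weighted norms (Bielecki, 1956). Theorem 1 adapts these ideas to the implicit mixed scan. Evaluating several possible states at each time goes back to Nievergelt (1964).

**Unstable dynamics.** The closest recent work is Lu et al. (2026). They show that instability makes the Polyak–Łojasiewicz constant of the trajectory residual decay exponentially in $T$, extending Gonzalez et al. (2025) to continuous time. These results describe the conditioning of one objective. They do not bound the number of rounds needed by a general algorithm. Least-squares shadowing avoids the ill-conditioning by relaxing the initial condition (Wang et al., 2013). We keep the initial condition fixed.

**Oracle lower bounds.** Kacewicz (1990, 2017) separates adaptive from nonadaptive information for initial-value problems with fixed horizon and dimension. Arjevani et al. (2019) prove a $\log\log(1/\varepsilon)$ lower bound for second-order convex optimization. The method of revealing one hidden random variable per round comes from parallel optimization (Nemirovski, 1994; Balkanski and Singer, 2018), and we use it here. Our construction realizes such a chain with a Hamiltonian whose trajectory stays near the warm start while errors grow at almost the largest permitted rate. This yields the sharp dependence on $T$ and $R$.

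## 3 Projected PLAS

### 3.1 States, affine steps, and mixed-state feedback

Physical states are $z=(q,p)\in\mathbb R^{2m}$, and $|\cdot|$ is the Euclidean norm. There are $L$ edges of length $h$, and $T=Lh$. Write $J(q,p)=(p,-q)$ and $\log_2^+x=\max\{0,\log_2x\}$. Symplectic Euler maps $z$ to the candidate $y=(Q,P)$ defined by

$$
y=z+hJ\nabla H(v),\qquad v=(q,P). \tag{2}
$$

We call $v$ the *mixed point*. The *affine step at anchor $a$* is

$$
y=z+hJ\big[\nabla H(a)+\nabla^2H(a)(v-a)\big],\qquad v=(q,P). \tag{3}
$$

For a fixed anchor with $I+hH_{qp}(a)$ invertible, (3) defines an affine symplectic map $z\mapsto y$ (Huang et al., 2026, Theorem 1).

Fix the denoising conditions and the diffusion outputs. Let $s_k$ collect $z_k$ and all causal memory, with a norm satisfying $|z-z'|\le\|s-s'\|$. The residual, router, and memory update together form a map

$$
s_k=G_k(y_k,s_{k-1}),\qquad s_0\text{ fixed},
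$$

where $y_k$ is the candidate computed from $z_{k-1}$.

Using (2) at every edge gives the *exact rollout* $y_k^*,s_k^*,z_k^*$, whose mixed points we denote by $a_k^*$. Using (3) at anchors $a=(a_1,\dots,a_L)$ gives one *PLAS sweep*. It returns the mixed points $\mathcal R(a)=(v_k)$ and the clean trajectory $\mathcal C(a)=(z_k)$. For sequences, $\|a\|_\infty=\max_k|a_k|$.

### 3.2 Regularity and amplification

**Assumption 1.** The Hessian $\nabla^2H$ has operator norm at most $1$ and is $1$-Lipschitz, and $0<h\le1/8$.

The unit constants are a normalization. For Hessian bound $\Lambda$ and Lipschitz constant $M$, replace $H(z)$ by $M^2\Lambda^{-3}H(\Lambda z/M)$. This multiplies times by $\Lambda$ and distances by $M/\Lambda$. Under Assumption 1, the equations for $P$ in (2) and (3) are contractions, so both steps are uniquely defined everywhere.

**Assumption 2.** There are gains $\kappa_k>0$ such that, for all $y$ and $s$,

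$$
\|G_k(y,s)-s_k^*\|\le\kappa_k\max\{|y-y_k^*|,\ \|s-s_{k-1}^*\|\}.
$$

This condition compares $G_k$ only with the exact rollout, so it permits discontinuities elsewhere. Appendix C verifies it for hard model trees.

For $\gamma>0$ and $1\le k\le L+1$, define

$$
\pi_k=\exp\Big(-\max_{k\le j\le L+1}\sum_{l=k}^{j-1}(\ln\kappa_l+\gamma h)\Big),\qquad
\Gamma_\gamma=\max_k\ln\frac1{\pi_k},\qquad
\|a\|_\gamma=\max_{k\le L}\frac{|a_k|}{\pi_k}. \tag{4}
$$

The basic example is a *constant gate* with damping rate $g\ge0$ and diffusion candidates $z_k^D$:

$$
z_k=\kappa y_k+(1-\kappa)z_k^D,\qquad \kappa=e^{-gh}. \tag{5}
$$

Here $\Gamma_\gamma=(\gamma-g)_+T$. The case $g=0$ is pure Hamiltonian propagation.

### 3.3 Anchor projection and stencils

Suppose the initial anchors satisfy $\|a^0-a^*\|_\infty\le R\le1$, with $R$ known. Allow $w\ge1$ anchors per edge, and put

$$
b=\ln\frac1R+\frac{\ln w}{m}. \tag{6}
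$$

Let $\vartheta=3w^{-1/(2m)}$. If $\vartheta\ge1$, take $Y=\{0\}$. Otherwise, let $Y$ be a maximal $\vartheta$-separated subset of the unit ball of $\mathbb R^{2m}$ that contains $0$. The *stencil* is $\mathcal S=\{2R|u|u:u\in Y\}$.

**Algorithm 1 (Projected PLAS).** Initialize centers $c_k=a_k^0$, and repeat the following sweep.

1. Evaluate $\nabla H$ and $\nabla^2H$ on all the sets $c_k+\mathcal S$ in parallel.
2. For $k=1,\dots,L$, solve (3) from $z_{k-1}$ for each $a\in c_k+\mathcal S$, obtaining $y_k(a)$ and $v_k(a)$. Select an anchor minimizing $|v_k(a)-a|$. Call its outputs $y_k,v_k$, and set $s_k=G_k(y_k,s_{k-1})$.
3. Replace each $c_k$ by the Euclidean projection of $v_k$ onto the closed ball of radius $R$ about $a_k^0$. Output $(z_k)$.

For $w=1$, this is PLAS followed by a projection. The algorithm does not use the gains $\kappa_k$.

### 3.4 Parallel query model

An instance consists of known data $z_0$, $a^0$, and $(z_k^D)$, the gate (5), and an unknown $H$. The Hamiltonian satisfies Assumption 1, and its rollout satisfies $\|a^0-a^*\|_\infty\le R$.

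In each round, an algorithm chooses at most $W$ points. It receives the value of $H$ and all derivatives that exist at those points. The algorithm may be randomized, and computation between rounds is unrestricted.

Let $K^*$ be the least number of rounds in which some algorithm finds $z_L^*$ to within $\varepsilon$, with probability at least $1/2$ on every instance. A sweep of Algorithm 1 is one round with $W=wL$.

### 3.5 Theoretical properties

The first three results concern the two solvers and are proved in Appendix A. The lower bound and its corollary are proved in Appendix B.

**Theorem 1 (Global quadratic refinement).** Under Assumptions 1 and 2, $a^*$ is the only fixed point of $\mathcal R$. For every anchor sequence $a$, with $x=\|a-a^*\|_8$ in the weighted norm (4),

$$
\max\big\{\|\mathcal R(a)-a^*\|_8,\ \|\mathcal C(a)-z^*\|_\infty\big\}\le\min\{x/2,\ x^2/8\}. \tag{7}
$$

Inequality (1) holds in the norm $\|\cdot\|_\infty$ for all $a$, with $C_L=e^{\Gamma_8}/4$. If $\|a^0-a^*\|_\infty\le R$ for any $R>0$, and $0<\varepsilon\le1/8$, then PLAS reaches trajectory error $\varepsilon$ within

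$$
\log_2^+\!\big(Re^{\Gamma_8}\big)+\log_2\ln(1/\varepsilon)+2
$$

sweeps.

**Theorem 2 (Refinement from a warm start).** Suppose Assumptions 1 and 2 hold, $\|a^0-a^*\|_\infty\le R\le1$, and $b\ge24$. Put

$$
\gamma=1+2h+16R+1/b,\qquad \beta=b-\ln(1296\,b)\ \ge\ b/2 .
$$

For $0<\varepsilon<1$, Algorithm 1 reaches trajectory error $\varepsilon$ within

$$
\frac{\Gamma_\gamma}{\beta}+\log_2^+\frac{\ln(1/\varepsilon)}{\beta}+4
$$

sweeps.

**Proposition 1 (PLAS can lose a warm start).** There are an absolute constant $C$ and a Hamiltonian on $\mathbb R^2$ satisfying Assumption 1 with the following property. Take $g=0$ and $z_0=0$. For every $0<R\le1/2$, some anchors have error at most $R$, yet the $K$th PLAS sweep from them has final-state error at least $1$ whenever $K\ge1$ and $T\ge C\,(K+\ln(1/R))$.

For $R=e^{-T/(2C)}$ and large $T$, PLAS therefore needs order $T$ sweeps. Projected PLAS with $w=1$ reaches error $R^2$ in a bounded number of sweeps.

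**Theorem 3 (Lower bound for all parallel algorithms).** There is an absolute constant $C_0$ with the following property. Let $m\ge2$, $T\ge1$, $0\le g<1-h$, $0<R\le1$, $0<\varepsilon\le R/32$, and $W\ge1$. Put

$$
B=\ln\frac1R+\frac{2\ln(WL^2)}{m-1}+C_0 .
$$

Then

$$
K^*\ \ge\ \frac{(1-g-h)\,T}{B}+\log_2^+\frac{\ln(1/\varepsilon)}{B}-3 .
$$

The bound holds even if $H$ is promised to be infinitely differentiable.

**Corollary 4 (Optimal number of rounds).** Let the parameters be as in Theorem 3, with $W=wL$ for an integer $w\ge1$.

(i) Fix $g\in[0,1)$. If $h\to0$, $R\to0$, and $\ln W=o(m\ln(1/R))$, then

$$
K^*=(1-g+o(1))\frac{T}{\ln(1/R)}+\log_2\frac{\ln(1/\varepsilon)}{\ln(1/R)}+O(1).
$$

Projected PLAS attains this with one anchor per edge.

(ii) If $g\le1/2$ and $L\le we^m$, then, for absolute constants $c,C>0$,

$$
c\,\frac{T}{1+b}-C\ \le\ K^*-\log_2^+\frac{\ln(1/\varepsilon)}{1+b}\ \le\ C\,\frac{T}{1+b}+C .
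$$

The upper bound is attained by PLAS when $b<24$ and by Projected PLAS otherwise.

In particular, for $R=1$, $g\le1/2$, and $W\le e^m$, the optimal count is $\Theta(T)+\log_2\ln(1/\varepsilon)+O(1)$. In this regime, higher derivatives and randomization cannot improve on quadratic refinement.

## 4 Conclusion

Under global regularity bounds, the local refinement theorem for PLAS extends to every initial anchor. After one projection is added, the sweep count from a good warm start is optimal among all parallel algorithms, including both leading constants. The formula also measures the benefit of a constant diffusion gate, which reduces the effective horizon from $T$ to $(1-g)T$.

The results are worst-case statements in exact arithmetic, and we report no experiments. The sharp horizon constant remains open for cold starts and for rounds so wide that $(\ln W)/m$ is comparable to $\ln(1/R)$.

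# Supplementary Material

## A Proofs of the Refinement Bounds

### A.1 One-edge errors and weighted propagation

Consider a scan that uses some anchor at each edge, and write $E_k=\|s_k-s_k^*\|$, so that $E_0=0$. For an anchor $a$ at edge $k$, define the remainder

$$
\tau_k(a)=\big|\nabla H(a_k^*)-\nabla H(a)-\nabla^2H(a)(a_k^*-a)\big|.
$$

Assumption 1 gives

$$
\tau_k(a)\le\min\big\{2|a-a_k^*|,\ \tfrac12|a-a_k^*|^2\big\}. \tag{A.1}
$$

**Lemma 1.** The affine step at $a$ from $z_{k-1}$ satisfies

$$
\max\{|v-a_k^*|,\ |y-y_k^*|\}\le\frac{E_{k-1}+h\tau_k(a)}{1-h}.
$$

*Proof.* Let $\phi$ be the bracket in (3), and put $\Delta=|\phi-\nabla H(a_k^*)|$. Then $\Delta\le|v-a_k^*|+\tau_k(a)$.

We have $v=z_{k-1}-h(0,\phi_q)$ and $y=z_{k-1}+hJ\phi$. Subtracting the corresponding exact identities bounds both errors by $E_{k-1}+h\Delta$. Hence $\Delta\le(E_{k-1}+\tau_k(a))/(1-h)$, and substitution proves the claim. ∎

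**Lemma 2.** Let $\eta>0$ and $\nu,X\ge0$, and suppose that

$$
(1+\nu h)e^{-\gamma h}\le1-(1+\eta)h. \tag{A.2}
$$

If the anchor used at each edge has remainder $\tau_k\le\eta X\pi_k+\nu E_{k-1}$, then $|v_k-a_k^*|\le X\pi_k$ and $E_k\le X$ for every $k$.

*Proof.* Definition (4) gives $e^{-\Gamma_\gamma}\le\pi_k\le1$ and $\kappa_k\pi_k\le e^{-\gamma h}\pi_{k+1}$.

We show by induction that $E_{k-1}\le e^{-\gamma h}X\pi_k$. This holds for $k=1$. If it holds at $k$, then (A.2) gives

$$
d_k:=\frac{E_{k-1}+h\tau_k}{1-h}\le\frac{(1+\nu h)e^{-\gamma h}+\eta h}{1-h}\,X\pi_k\le X\pi_k .
$$

By Lemma 1, both $|v_k-a_k^*|$ and $|y_k-y_k^*|$ are at most $d_k$. Since also $E_{k-1}\le d_k$, Assumption 2 gives

$$
E_k\le\kappa_kd_k\le e^{-\gamma h}X\pi_{k+1}\le X. \qquad∎
$$

### A.2 Global quadratic refinement

*Proof of Theorem 1.* Take $\gamma=8$, $\eta=4$, and $\nu=0$. Condition (A.2) becomes $e^{-8h}\le1-5h$. It holds at $h=0$ and $h=1/8$, and hence between them by convexity.

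Since $|a_k-a_k^*|\le x\pi_k$ and $\pi_k\le1$, (A.1) gives $\tau_k\le\pi_k\min\{2x,x^2/2\}$. Lemma 2 now proves (7). Setting $x=0$ shows that $\mathcal R(a^*)=a^*$ and $\mathcal C(a^*)=z^*$. The bound $x/2$ excludes any other fixed point.

With $r=\|a-a^*\|_\infty$, we also have $\tau_k\le\frac12e^{\Gamma_8}r^2\pi_k$. Lemma 2 then bounds each term on the left of (1) by $e^{\Gamma_8}r^2/8$.

For the sweep count, note that initially $x\le Re^{\Gamma_8}$. After $\lceil\log_2^+(Re^{\Gamma_8})\rceil$ sweeps, $x\le1$. After $j\ge1$ further sweeps, both errors in (7) are at most $8^{1-2^j}\le e^{-2^j}$. Take $j=\lceil\log_2\ln(1/\varepsilon)\rceil$. ∎

### A.3 Projection and anchor selection

**Lemma 3.** The stencil has at most $w$ points, each of norm at most $2R$. For $|d|\le2R$,

$$
\operatorname{dist}(d,\mathcal S)^2\le|d|\min\{|d|,\ 162e^{-b}\}.
$$

*Proof.* If $\vartheta<1$, comparing volumes gives $\#Y\le(1+2/\vartheta)^{2m}\le(3/\vartheta)^{2m}=w$. For either definition of $Y$, every point of the unit ball is within $\vartheta$ of $Y$. The bound $|d|^2$ holds because $0\in\mathcal S$.

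Write $d=2R|u|u$ with $|u|\le1$. If $|u|<\vartheta$, then $|d|^2\le2R\vartheta^2|d|$. Otherwise, choose $u'\in Y$ with $|u-u'|\le\vartheta$. Then

$$
\big||u|u-|u'|u'\big|\le(|u|+|u'|)\,|u-u'|\le3|u|\vartheta,
$$

so $\operatorname{dist}(d,\mathcal S)^2\le36R^2|u|^2\vartheta^2=18R\vartheta^2|d|$. Finally, $18R\vartheta^2=162e^{-b}$. ∎

*Proof of Theorem 2.* Both $c_k$ and $a_k^*$ lie in the ball of radius $R$ about $a_k^0$. Thus $|c_k-a_k^*|\le2R$, and every anchor in $c_k+\mathcal S$ is within $4R$ of $a_k^*$.

**The selected anchor.** Fix an edge and write $E=E_{k-1}$. For an anchor $a$ at distance $t$ from $a_k^*$, Lemma 1 and (A.1) give $|v_k(a)-a_k^*|\le(8E+2t)/7$. Therefore

$$
\frac{5t-8E}{7}\le|v_k(a)-a|\le\frac{9t+8E}{7}.
$$

Let $t_0=\operatorname{dist}(a_k^*,c_k+\mathcal S)$. Comparing the selected anchor with a nearest one shows that its distance satisfies

$$
t\le(9t_0+16E)/5\le2t_0+4E.
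$$

If $E\le t_0/2$, then $t^2/2\le8t_0^2$. Otherwise $t\le\min\{8E,4R\}$, so $t^2/2\le16RE$. With $x=\|c-a^*\|_\gamma$, Lemma 3 gives in both cases

$$
\tau_k\le8x\min\{x,162e^{-b}\}\,\pi_k+16R\,E_{k-1}.
$$

**One sweep.** Take $\eta=1/b$ and $\nu=16R$. Since $-\ln(1-u)\le u+u^2$ for $0\le u\le1/2$,

$$
\ln(1+16Rh)-\ln\big(1-(1+1/b)h\big)\le16Rh+(1+1/b)h+2h^2=\gamma h.
$$

Thus (A.2) holds, and Lemma 2 applies with $X=8bx\min\{x,162e^{-b}\}$.

Projection onto a convex set containing $a_k^*$ cannot increase the distance to $a_k^*$. Hence $X$ bounds both the new value of $x$ and the trajectory error. In terms of $\xi=8bx$,

$$
8bX=\xi\min\{\xi,e^{-\beta}\}. \tag{A.3}
$$

**Counting sweeps.** For $b\ge24$ we have $\ln(1296b)\le b/2$. Hence $\beta\ge b/2$ and $8b\le e^\beta$, so initially $\xi\le e^{\beta+\Gamma_\gamma}$.

By (A.3), after $\lceil\Gamma_\gamma/\beta\rceil+2$ sweeps both $\xi$ and the trajectory error are at most $e^{-\beta}$. After $j$ more sweeps, they are at most $\exp(-2^j\beta)$. Take $j=\lceil\log_2^+(\ln(1/\varepsilon)/\beta)\rceil$. ∎

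### A.4 Loss of a warm start without projection

*Proof of Proposition 1.* Let $f(q)=1-(1-q)_+^4$ for $q\ge0$. Extend $f$ to a bounded $C^3$ function on $\mathbb R$ with three bounded derivatives. Put $H(q,p)=c\,f(q)\sin p$, with $c\in(0,1]$ small enough for Assumption 1. Since $\nabla H(0)=0$, the exact rollout is identically zero.

At anchors $(\bar q_k,0)$ with $\bar q_k\ge0$, the step (3) keeps the momentum zero and gives

$$
q_k=q_{k-1}+hc\big[f(\bar q_k)-\bar q_kf'(\bar q_k)+f'(\bar q_k)q_{k-1}\big].
$$

On $[0,\infty)$, the function $f$ is concave and nondecreasing, with $f(0)=0$. Thus $q_k\ge0$ for all $k$, and the next anchors $(q_{k-1},0)$ have the same form.

Start with $\bar q_1=0$ and $\bar q_k=R$ for $k\ge2$. For $R\le1/2$,

$$
f'(R)\ge\tfrac12,\qquad f(R)-Rf'(R)=\int_0^R12s(1-s)^2\,ds\ge\tfrac32R^2 .
$$

In the first sweep, therefore, $q_k+3R^2\ge(1+hc/2)(q_{k-1}+3R^2)$ for $k\ge2$. It follows that $q_k\ge1$ whenever $kh\ge C'\ln(1/R)$, for an absolute constant $C'$.

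Suppose a sweep has $q_k\ge1$ for all $k\ge k_0$. In the next sweep, $q_k=q_{k-1}+hc$ for $k>k_0$. Hence $q_k\ge1$ for all $k\ge k_0+\lceil1/(hc)\rceil$. Each sweep thus advances this threshold by at most $2/c$ in physical time, which proves the claim. ∎

## B Proof of the Lower Bound

Put $n=m-1$. We first reduce the problem to edge-dependent Hamiltonians on $\mathbb R^{2n}$. We then build a chain of small localized forces, in which each force determines the location of the next.

### B.1 Encoding the edge index

Consider a family of sequences $(F_1,\dots,F_L)$ of smooth functions on $\mathbb R^{2n}$. Suppose their values and gradients are uniformly bounded, and that their derivative operator norms satisfy

$$
\|D^2F_k\|\le1-h/4,\qquad \|D^3F_k\|\le1/2. \tag{B.1}
$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that has compact support in $(-1/2,1/2)$ and equals $1$ near $0$. Add a canonical pair $(q^\circ,p^\circ)$, which acts as a clock, and set

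$$
H(q^\circ,p^\circ,z)=Vp^\circ+\sum_{k=1}^L\chi\Big(\frac{q^\circ}{Vh}-k+1\Big)F_k(z). \tag{B.2}
$$

The summands have disjoint supports. Second and third derivatives involving $q^\circ$ tend to zero uniformly as $V\to\infty$. A single large $V$ therefore gives Assumption 1 for the whole family.

Start at the origin. In the coordinates of (B.2), take $z_k^D=(kVh,0,0)$ and $a_k^0=((k-1)Vh,0,0)$. These data are the same for every member of the family.

By induction, the clock equals $((k-1)Vh,0)$ before edge $k$, because $H_{q^\circ}=0$ and $H_{p^\circ}=V$ there. The remaining coordinates obey

$$
z_0=0,\qquad z_k=\kappa\,\mathrm{SE}[F_k](z_{k-1}), \tag{B.3}
$$

where $\mathrm{SE}[F]$ denotes the step (2) for $F$. The warm-start condition holds if all mixed points of (B.3) have norm at most $R$. Each query involves at most one $F_k$, determined by its clock coordinate.

### B.2 Squeezes and kicks

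Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

**Squeezes.** Let $\alpha=1-h/2$ and $\lambda=1+\alpha h$. For small $\sigma>0$, define

$$
\Phi(z)=\alpha\langle q,p\rangle\,\psi(\sigma\ln|z|),\qquad \Phi(0)=0.
$$

For $r=1,2,3$, the $r$th derivative of the cutoff is $O(\sigma|z|^{-r})$ and vanishes on a neighborhood of the unit ball. Hence $\|D^2\Phi\|\le\alpha+O(\sigma)$ and $\|D^3\Phi\|=O(\sigma)$. Fix $\sigma$ so that $\Phi$ satisfies (B.1).

As long as the resulting mixed points lie in the unit ball, substitution in (2) gives

$$
\mathrm{SE}[\Phi](q,p)=(\lambda q,\ p/\lambda),\qquad
\mathrm{SE}[-\Phi/\lambda](q,p)=(q/\lambda,\ \lambda p).
$$

Also, since $\ln\lambda\ge\alpha h-h^2/2$,

$$
\ln(\kappa\lambda)\ge h(1-g-h)>0. \tag{B.4}
$$

**Kicks.** For a center $x$, a radius $0<\delta\le1$, and a force $f$, define

$$
\Psi[x,\delta,f](z)=\psi\big(|z-x|^2/\delta^2\big)\,\langle J^\top f,\,z-x\rangle.
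$$

This function is supported in the closed ball of radius $\delta$ about $x$. On the ball of radius $\delta/2$, it satisfies $J\nabla\Psi=f$.

By scaling, $\|D^r\Psi\|\le C_1|f|\delta^{1-r}$ for $0\le r\le3$. The constant $C_1\ge1$ is independent of $n$, because the derivatives of $|z|^2$ have dimension-free operator norms on the unit ball. Put $c_0=1/(8C_1)$. If $|f|\le tc_0\delta^2$, then the second and third derivatives of the kick have norm at most $t/8$.

**Kick windows.** Kicks are placed in windows of $N=\lceil1/h\rceil$ consecutive edges. We have $1\le Nh\le9/8$ and $\kappa^N\ge1/4$.

On the $l$th edge of a window, we specify a function $\widetilde F$ and use

$$
F(z)=\mu^2\widetilde F(z/\mu),\qquad \mu=\kappa^{l-1}.
$$

Then $\mathrm{SE}[F](\mu z)=\mu\,\mathrm{SE}[\widetilde F](z)$. Consequently, the state after $l$ edges of the window, divided by $\kappa^l$, follows the ungated steps of the functions $\widetilde F$.

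If $\widetilde F$ has second and third derivatives of norm at most $1/8$, then $F$ satisfies (B.1). Within a window, we describe states, supports, and queries in these rescaled coordinates.

### B.3 The hidden chain

Set

$$
\rho=R/2,\qquad \theta=(32WL^2)^{-1/n},\qquad \delta_1=\theta\rho,\qquad \delta_{i+1}=8^{-i}c_0\theta\delta_i^2 .
$$

Let $N'$ be the least integer with $(\kappa\lambda)^{N'}\ge8/(c_0\theta^2\rho)$, and put

$$
A=\kappa^N(\kappa\lambda)^{N'}\ge\frac{2}{c_0\theta^2\rho},\qquad
A'=\kappa^N(\kappa/\lambda)^{N'}\le\frac1A .
$$

Since $T\ge1$, we have $L\ge N$. For an algorithm with $K$ rounds, define

$$
S_0=\Big\lfloor\frac{L-N}{N+N'}\Big\rfloor,\qquad S=\min\{S_0,K+1\},\qquad I=K+1-S .
$$

Draw $u_1,\dots,u_{K+1}$ independently and uniformly from the unit ball of $\mathbb R^n$.

The horizon ends with $S$ stages of $N+N'$ edges each, followed by one final kick window. On all earlier edges we take $F_k=0$, so the state remains zero there.

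**Amplification stages.** For $1\le j\le S$, let $o_j=(\rho u_j,0)$ if $j$ is odd and $o_j=(0,\rho u_j)$ if $j$ is even. Put $o_0=o_{-1}=0$ and

$$
x_j=o_j+A'o_{j-1}\qquad(0\le j\le S).
$$

Stage $j$ moves the state from $x_{j-1}$ to $x_j$ in two parts.

The first part is a kick window with $\widetilde F=\Psi[x_{j-1},\delta_1,f_j]$, where

$$
Nhf_j=o_j/A-A'o_{j-2}.
$$

We have $|f_j|\le Nh|f_j|\le2\rho/A\le c_0\delta_1^2$. The rescaled states $x_{j-1}+lhf_j$ and their mixed points lie within $\delta_1/2$ of the center, so they solve the step equations. The window ends at the actual state $\kappa^N(o_{j-1}+o_j/A)$.

The second part consists of $N'$ squeezes, using $\Phi$ for odd $j$ and $-\Phi/\lambda$ for even $j$. These expand the subspace containing $o_j$ and contract the other one. The resulting state is $A'o_{j-1}+o_j=x_j$.

**The final window.** For $1\le i\le I$ and $0\le l\le N$, define

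$$
N_i=\lceil2^{1-i}N\rceil,\qquad n_i(l)=(l-N+N_i)_+,\qquad f_{S+i}=\big(0,\ 2^{-i}c_0\delta_i^2u_{S+i}\big).
$$

Level $i$ is *active* on edge $l$ if $n_i(l)\ge1$, that is, on the last $N_i$ edges. For $1\le i\le I+1$, put

$$
x_{i,l}=x_S+h\sum_{i'<i}n_{i'}(l)f_{S+i'} .
$$

On edge $l$, let $\widetilde F$ be the sum of $\Psi[x_{i,l},\delta_i,f_{S+i}]$ over the active levels. Its second and third derivatives have norm at most $\sum_i2^{-i}/8\le1/8$.

We claim that the rescaled state after $l$ edges is $x_{I+1,l}$. The radii decrease, so

$$
|x_{I+1,l}-x_{i,l}|\le\tfrac98c_0\delta_i^2\le\delta_i/2 .
$$

At $x_{I+1,l}$, the field $J\nabla\widetilde F$ is therefore the sum of the active forces, which equals $(x_{I+1,l}-x_{I+1,l-1})/h$. These forces change only the momentum, so $x_{I+1,l}$ is also the mixed point of this step. It solves (2), and uniqueness proves the claim.

**Admissibility.** All edge functions satisfy (B.1) and have uniformly bounded values and gradients. During the stages, the position and momentum each have norm at most $\rho$. The final window adds at most $\frac98c_0\delta_1^2\le\rho/8$.

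Each mixed point $(q_{k-1},p_k/\kappa)$ therefore has norm at most $\sqrt2\,e^{1/8}\cdot\frac98\rho<R$. Every choice of the hidden vectors gives an admissible instance.

### B.4 One hidden vector per round

Call the kicks with force $f_j$ *group $j$*. Group $j$ depends only on $u_1,\dots,u_j$, and the edges on which it acts are deterministic.

**Lemma 4.** Let $2\le j\le K+1$, condition on $u_1,\dots,u_{j-2}$, and fix a query point. The probability that the point lies in the support of group $j$ in (B.2) is at most $\theta^n$ if $j\le S+1$. It is at most $2^{-i}\theta^n$ if $j=S+i+1$ with $i\ge1$.

*Proof.* The clock coordinate selects at most one edge. If group $j$ acts on that edge, its center is a fixed vector plus $\varrho u_{j-1}$, placed in the position or momentum subspace, for a deterministic $\varrho>0$. A ball of radius $\delta$ about this center contains a fixed point with probability at most $(\delta/\varrho)^n$.

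For $j\le S+1$, we have $\varrho=\rho$ and $\delta=\theta\rho$.

For $j=S+i+1$, level $i+1$ is active on the edge. Since $N_{i+1}=\lceil N_i/2\rceil$,

$$
n_i(l)\ge N_i-N_{i+1}+1\ge N_i/2\ge2^{-i}N .
$$

Hence $\varrho\ge4^{-i}c_0\delta_i^2$, and $\delta_{i+1}/\varrho\le2^{-i}\theta$. ∎

*Proof of Theorem 3.* Fix the algorithm's random seed. Define a *reference run* by answering round $r$ with the Hamiltonian (B.2) from which all groups $j>r$ have been deleted. If a transcript is inconsistent with every instance, let the algorithm make no more queries and output zero.

In this run, the queries of round $r$ depend only on $u_1,\dots,u_{r-1}$. The output depends only on $u_1,\dots,u_K$.

**Agreement with the true run.** Call the reference run *bad* if a query in some round $r$ lies in the support of a group $j>r$. For group $j$, there are at most $(j-1)W$ relevant queries, all determined by $u_1,\dots,u_{j-2}$. Lemma 4 and $S\le L$ give

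$$
\Pr(\text{bad})\le W\theta^n\Big(\sum_{j=1}^{S}j+\sum_{i\ge1}(S+i)2^{-i}\Big)\le4L^2W\theta^n=\frac18 .
$$

If the run is not bad, the deleted groups vanish near every query. By induction on the rounds, the true run then receives the same answers and produces the same output.

**The last hidden vector.** Condition on $u_1,\dots,u_K$, which fixes the reference output. The true final state is a fixed vector plus $\varrho u_{K+1}$, placed in one of the two subspaces.

- If $I=0$, the final state is $\kappa^Nx_{K+1}$, so $\varrho\ge R/8\ge4\varepsilon$. The reference output is $\varepsilon$-accurate with probability at most $1/4$.
- If $I\ge1$, the final state is $\kappa^Nx_{I+1,N}$, so $\varrho\ge\frac14\,4^{-I}c_0\delta_I^2$. When $\varepsilon\le\delta_{I+1}/4$, the reference output is $\varepsilon$-accurate with probability at most $\theta^n\le1/4$.

In either situation, the true run succeeds with probability at most $3/8$. This remains true after averaging over the seed, so some instance has success probability below $1/2$. A successful algorithm must therefore have

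$$
I\ge1,\qquad K=S_0+I-1,\qquad \varepsilon>\delta_{I+1}/4. \tag{B.5}
$$

**Counting levels and stages.** Take $C_0=\ln(2^{18}/c_0)$, so that $\ln(128/(c_0\theta^2\rho))\le B$. The recursion for the radii gives

$$
2^{-I}\ln\frac1{\delta_{I+1}}
=\ln\frac1{\theta\rho}+\sum_{i=1}^I2^{-i}\Big(i\ln8+\ln\frac1{c_0\theta}\Big)
\le\ln\frac{64}{c_0\theta^2\rho}\le B-\ln2 .
$$

By (B.5), $\ln(1/\varepsilon)\le2^IB$. Thus $I\ge\log_2^+(\ln(1/\varepsilon)/B)$.

By (B.4) and the definition of $N'$,

$$
h(N+N')\le\frac54+\frac{B-\ln16}{1-g-h}\le\frac{B}{1-g-h}.
$$

Hence $S_0\ge L/(N+N')-2\ge(1-g-h)T/B-2$. Substituting both estimates into $K=S_0+I-1$ proves the theorem. ∎

### B.5 Matching the bounds

*Proof of Corollary 4.* For (i), apply Theorem 2 with one anchor per edge. Then

$$
\beta=(1+o(1))\ln(1/R),\qquad \Gamma_\gamma=(1-g+o(1))T.
$$

Since $L\le W$, the quantity in Theorem 3 satisfies $B=(1+o(1))\ln(1/R)$. The upper and lower bounds therefore agree as stated. Here $\varepsilon\le R$ allows us to replace $\log_2^+$ by $\log_2$ at a cost of $O(1)$.

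For (ii), the condition $L\le we^m$ gives $\ln(WL^2)\le4\ln w+3m$. Since $2/(m-1)\le4/m$, it follows that $B\le(16+C_0)(1+b)$. Also $1-g-h\ge3/8$, so Theorem 3 gives the lower bound.

If $b\ge24$, Theorem 2 gives the upper bound, because $\Gamma_\gamma\le18T$ and $\beta\ge(1+b)/3$. If $b<24$, Theorem 1 gives at most $12T+\log_2\ln(1/\varepsilon)+2$ sweeps, which has the required form. ∎

## C Scope of the Results

**Hard routing.** Suppose $G_k$ selects among finitely many leaf maps, each $\bar\kappa$-Lipschitz in the maximum norm of Assumption 2, with $\bar\kappa>0$. Suppose their values at the exact input differ by at most $\Delta_k$. Suppose also that every input routed to a different leaf is at distance at least $\mu_k>0$ from the exact input.

An input at distance $d$ then has output error at most $\bar\kappa d+\Delta_k\mathbf 1[d\ge\mu_k]$. Assumption 2 holds with $\kappa_k=\bar\kappa+\Delta_k/\mu_k$. Theorems 1 and 2 therefore allow arbitrary leaf changes during refinement. The splits increase $\Gamma_\gamma$ by at most $\sum_k\ln(1+\Delta_k/(\bar\kappa\mu_k))$. Exact rollouts that lie on a discontinuity are not covered.

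**Global and local hypotheses.** Huang et al. assume only local regularity and impose no explicit step-size bound. Our global conclusions use the stronger Assumptions 1 and 2. The proof of Theorem 2 needs the bounds on $H$ only within distance $4R$ of the points $a_k^*$. For general feedback, the sweep counts are independent of the mesh when $\Gamma_\gamma$ is, for example when $\kappa_k\le1+O(h)$.

**What the lower bound measures.** Theorem 3 counts rounds of derivative queries needed to reproduce the discrete rollout with a constant gate. It does not measure arithmetic cost. Assumption 1 places no bound on $\nabla H$, and the hard instances use this freedom through the clock speed $V$. As usual in a minimax bound, the instances depend on the problem parameters, including $h$.
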